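# The Consensus Time of Partial Message Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial message exchange (PME), a node overwrites each coordinate of its model with the mean of the copies it receives, and keeps the old value only if no copy arrives. We ask how many rounds this rule needs to reach agreement, and hence whether shorter messages reduce the total traffic. For every connected regular graph, every message length and every common participation rate, we prove that the mean-square consensus time $T$ satisfies $|\sqrt T-\sqrt\Psi|\le5\sqrt\tau$. Here $\tau$ is the relaxation time of the mean dynamics, and $\Psi$ is the minimum of an explicit quadratic form built from the Green matrices of one and of two random walks. This determines $T$ up to absolute constants, and asymptotically exactly whenever $T/\tau\to\infty$. The order of $T$ is also determined on irregular graphs with comparable degrees and participation rates. Below a threshold set by the graph, sparser messages increase the total traffic, by a factor that can be of the order of the number of nodes. We also find the threshold on the penalty growth that the learning algorithm PaME can sustain.

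## I. Introduction

Bandwidth is often the scarcest resource in decentralized federated learning. Sha, Zhou, Wang, Kong and Li [1] save it in their algorithm PaME by sending a random fraction $p$ of the model coordinates. A receiver contacts $t$ neighbors and averages each coordinate over the copies that arrive. Its own value is used only when no copy does.

The saving in a single round is clear, but the saving over a whole run depends on the number of rounds. A node receives on average $\mu=pt$ copies of a coordinate. For small $\mu$, the mean dynamics slows down by a factor $1/\mu$, which suggests that the total traffic does not depend on $\mu$. However, a node that receives a single copy simply adopts it. Averaging requires two copies in the same round, an event of probability of order $\mu^2$. PME therefore ranges from neighborhood averaging to the voter model as messages shrink.

This paper determines the consensus time across that whole range, as a function of the graph.

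### A. Related Work

*1) Partial message exchange:* The convergence theorems of [1] rely on an inequality linking $p$, the participation rates and the spectral gap. Remark 1 shows that no choice of parameters satisfies it. Those theorems therefore leave the speed of PME undetermined.

*2) Randomized consensus:* Mean-square rates are commonly expressed as the spectral radius of a second-moment operator [2], [3]. Fagnani and Zampieri [4] studied averaging under packet drops, with explicit analysis on Cayley graphs. Frasca and Hendrickx [5] bounded the error of the limit, with explicit estimates that require a positive self-weight.

The closest model is that of Berenbrink et al. [6], in which one node at a time mixes its value with the mean of sampled neighbors. They bound the convergence time through the spectral gap and compute the variance of the limit on regular graphs. Their time bound assumes a constant positive self-weight, and they note that it excludes the voter model. In PME the self-weight is zero whenever a message arrives.

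*3) Pairs of interacting walks:* Second moments of the voter model are governed by the meeting time of two walks [7]. Reversible models of attracting walks have been studied by Kim and Sau [8], who treat the limit of vanishing diffusivity on a fixed graph. For the Kipnis–Marchioro–Presutti model, Caputo, Quattropani and Sau [9, Theorem 1.4] compare the two-particle and one-particle gaps on arbitrary graphs. With $m$ sites of small weight $a$, their upper and lower bounds differ by a factor of order $1/(a+1/m)$.

The analogous comparison for PME is $\tau\lesssim T\lesssim\tau/(\mu+1/m)$. We locate $T$ within this window for each regular graph, although the two-particle motion of PME need not be reversible.

**Table I. Results on the speed of averaging.**

| Ref. | Dynamics | Scope | Conclusion |
|---|---|---|---|
| [1] | PME | unsatisfiable condition | upper bound |
| [6] | sampled neighbors | constant self-weight | time of the mean dynamics |
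| [9] | reversible exchange | all graphs and weights | window of width $1/(a+1/m)$ |
| here | PME | all regular graphs, all $p,t$ | order of $T$; exact constant if $T\gg\tau$ |

### B. Contributions

*a) A formula for the consensus time:* Theorem 1 determines $T$ on all regular graphs. These include every graph allowed by the doubly stochastic assumption of [1]. Theorem 2 treats irregular graphs.

*b) The price of sparsity:* Theorem 4 gives the total traffic in closed form on vertex-transitive graphs and expanders. On the complete graph, $T\sim4/(p^2t(t-1))$ when $t\ge2$ and $1/m\ll pt\ll1$. In this range, halving the message length doubles the traffic.

*c) Necessity of the variational form:* Theorem 5 gives regular graphs on which the two natural closed forms, based on the spectrum and on the meeting time, both fail by unbounded factors.

*d) A threshold for PaME:* Theorem 3 determines how fast the penalty may grow if the iterates are to converge at the rate stated in [1].

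The proof uses several earlier ideas. Expanding second moments over the meetings of two walks is standard for random average processes [10]. Our reversible reference model corresponds to Dirichlet-distributed weights, as in the Beta matrices of [11]. Its analysis extends the Aldous–Brown estimate and the extremal characterization of hitting times [7], [12]. The main new step is to compare PME with this model by Hölder's inequality along the expansion, in the spirit of Kingman's convexity theorem [13].

### C. Organization

Section II defines the model, and Section III introduces the quantities in the formula. Section IV states the main results, which Section V applies to specific networks. Section VI concludes. All proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

The network is a simple connected undirected graph on $[m]=\{1,\dots,m\}$, with $m\ge3$. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Let $B_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $B_{ij}=0$ otherwise. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

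### B. Partial Message Exchange

In each round, node $i$ selects $t_i\in[d_i]$ neighbors uniformly. Each selected neighbor sends $s$ uniformly chosen coordinates out of $n$, and $p=s/n\in(0,1)$. As in Algorithm 2 of [1], the coordinates are drawn within each receiver's call to PME. We take all these draws to be independent.

Squared disagreement is a sum over coordinates, so it suffices to follow one coordinate, with values $x\in\mathbb R^m$. Let $S_i$ be the set of neighbors from which $i$ receives it. Then $\lambda_i=|S_i|$ is $\mathrm{Bin}(t_i,p)$, and $S_i$ is uniform given its size. One round maps $x$ to $Ax$, where

$$
(Ax)_i=\begin{cases}\lambda_i^{-1}\sum_{j\in S_i}x_j,&\lambda_i\ge1,\\ x_i,&\lambda_i=0.\end{cases}
$$

The rows of $A$ are independent. Put $q_i=1-(1-p)^{t_i}$. The mean matrix

$$P=\mathbb EA=I-\operatorname{Diag}(q_i)(I-B)$$

is irreducible, aperiodic and reversible with respect to the probability vector $\pi_i\propto d_i/q_i$. Denote its eigenvalues by $1=\omega_1>\omega_2\ge\dots\ge\omega_m$, and set

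$$\omega=\max_{a\ge2}|\omega_a|,\qquad \tau=\frac1{1-\omega}.$$

Let $x^k$ be the state after $k$ rounds, and let $V(x)=\sum_i\pi_i(x_i-\pi^\top x)^2$. The **consensus time** is

$$T=\frac1{1-\rho},\qquad \rho=\max_{x^0}\ \limsup_{k\to\infty}\big(\mathbb EV(x^k)\big)^{1/k}.$$

Jensen's inequality gives $\rho\ge\omega^2$, so $T\ge\tau/2$.

## III. PME via Two Random Walks

### A. Copying and Averaging

The amount of averaging at node $i$ is measured by

$$\eta_i=\frac{d_i}{d_i-1}\,\mathbb E\Big[1-\frac1{\lambda_i}\,\Big|\,\lambda_i\ge1\Big],$$

with $\eta_i=0$ if $t_i=1$. Lemma 1 shows that $\eta_i\asymp q_i$ when $t_i\ge2$. Define the quadratic forms

$$
Q_i(x)=\sum_jP_{ij}x_j^2-(Px)_i^2,\qquad \Gamma_i(x)=\operatorname{Var}\big((Ax)_i\big),\qquad D_i=Q_i-\Gamma_i .
$$

A node that only copies has $D_i=0$. We accumulate these forms along the mean evolution of a unit impulse:

$$
\delta_j=\frac1{\pi_j}\sum_{l\ge0}\sum_i\pi_iD_i(P^le_j),\qquad 
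\theta_-=\min_j\frac{\delta_j}{\pi_j},\qquad\theta_+=\max_j\frac{\delta_j}{\pi_j}.
$$

### B. A Variational Quantity

The Green matrix of one walk, and that of two independent walks restricted to coinciding positions, are

$$
H_{ij}=\sum_{k\ge0}\Big(\frac{(P^k)_{ij}}{\pi_j}-1\Big),\qquad 
M_{ij}=\sum_{k\ge0}\Big(\frac{(P^k)_{ij}^2}{\pi_j^2}-1\Big).
$$

For $\theta\ge0$, define

$$
\Psi(\theta)=\min_{\xi\in\mathbb R^m:\ \mathbf 1^\top\xi=1}\ \frac{\xi^\top(\theta H+M)\xi}{1+\theta}. \tag{1}
$$

To interpret (1), trace two values back in time. The two resulting walks alternate between moving together and moving apart. The vector $\xi$ describes where they switch, and $H$ and $M$ measure the cost of getting there in each phase.

Let $t_{\rm meet}$ be the expected meeting time of two independent $P$-walks started from $\pi$, and let $K=\sum_{a\ge2}(1-\omega_a^2)^{-1}\le m\tau$. Part A of the Supplemental Material shows that $\Psi(\theta)$ is nonincreasing, that $(1+\theta)\Psi(\theta)$ is nondecreasing, that $\Psi(0)=t_{\rm meet}$, and that

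$$
\frac{t_{\rm meet}}{1+\theta}\le\Psi(\theta)\le\frac K{1+\theta}. \tag{2}
$$

## IV. Theoretical Analysis

### A. Assumptions and Setup

**Assumption 1.** The graph is $d$-regular and $t_i=t$ for all $i$.

Under this assumption, $\pi$ is uniform and we write

$$q=q_i,\qquad\eta=\eta_i,\qquad\theta=\frac{(m-2)\eta}2,\qquad\Psi=\Psi(\theta).$$

The stationary vector of $B$ is proportional to the degrees. Thus $B$ is doubly stochastic, as assumed in [1], exactly when the graph is regular.

**Remark 1.** Setup 1 of [1] takes $t_i=\lfloor\nu_id_i\rfloor$, $\gamma>1$, $k_0\ge1$ and $\zeta\in[0,1)$, and requires

$$(1-p)^{t_i}(1+\zeta)^2+2p\sum_{j\in\mathcal N_i}\nu_j<(\gamma^{-k_0/2}-\zeta)^2\qquad\text{for all } i.$$

The right side is less than one. The left sides sum to at least $\sum_i(1-pt_i+2p\nu_id_i)\ge m$. Hence the requirement is never met. We use none of the convergence results of [1].

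### B. Consensus Time

**Theorem 1.** Under Assumption 1,

$$\big|\sqrt T-\sqrt\Psi\big|\le5\sqrt\tau. \tag{3}$$

In particular, $T\asymp\tau+\Psi$, and $T/\Psi\to1$ along any sequence of instances with $T/\tau\to\infty$. Moreover:

1) If $\eta\le1/2$, then for all $k\ge0$,
$$\mathbb EV(x^k)\le m^2\exp\Big(-\frac k{2(\tau+\Psi)}\Big)V(x^0).$$

2) All nodes converge to a common value $x^\infty$ with mean $\pi^\top x^0$, and
$$(1-\eta)(1-q)\frac{V(x^0)}{1+\theta}\le\operatorname{Var}(x^\infty)\le\frac{V(x^0)}{1+\theta}.$$

Statement 2) is the counterpart for PME of the variance estimates in [5], [6]. It shows that one parameter controls both speed and accuracy. For sparse messages, the limit is as noisy as a mean of $1+\theta$ independently sampled nodes.

**Theorem 2.** Let the graph and the numbers $t_i$ be arbitrary.

1) If $\max_i\eta_i\le1/2$, then $\tfrac12\Psi(\theta_+)\le T\le2\big(\tau+\Psi(\theta_-)\big)$.

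2) Suppose that all $t_i\ge2$, and that $d_{\max}/d_{\min}$ and $t_{\max}/t_{\min}$ are at most $\kappa$. Then $T\asymp\tau+\Psi(mq_{\max})$ for every $p$, with constants depending only on $\kappa$.

**Remark 2.** The term $\Psi$ is caused by discarding the receiver's own value. If $A$ is replaced by $(I+A)/2$, the consensus time is at most $6\tau$ on every graph, as shown after Lemma 3. This agrees with the behavior found in [6] for a constant self-weight.

### C. Convergence Rate of PaME

PaME starts from $w_i^0=0$ and iterates

$$w_i^{k+1}=\bar v_i^k-\frac{\nabla f_i(\bar v_i^k;\mathcal B_i^k)}{\sigma_kt_i},\qquad\sigma_k=\sigma_0\gamma^k,\quad\gamma>1.$$

Here $\bar v_i^k$ is the output of PME if $k_0$ divides $k$, and is $w_i^k$ otherwise. The mini-batches $\mathcal B_i^k$ are drawn independently of the exchanges.

We assume that the evaluated gradients are bounded by a deterministic constant. This holds if the mini-batch gradients are bounded on a box around the origin and $\sigma_0$ is large enough. Indeed, PME does not increase the largest absolute entry, and the step sizes are summable.

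**Theorem 3.** On every graph, the iterates converge in $L^2$ to a common random vector $w^\infty$, and

$$\limsup_{k\to\infty}\Big(\mathbb E\sum_i\|w_i^k-w^\infty\|^2\Big)^{1/k}\le\max\{\gamma^{-2},\rho^{1/k_0}\}.$$

For every $\sigma_0>1$, equality holds for a least-squares problem.

The mean-square rate $O(\gamma^{-k})$ sought in [1] is therefore guaranteed when $\gamma^{k_0}(1-1/T)<1$, and can fail when $\gamma^{k_0}(1-1/T)>1$. For fixed $\gamma$, the limit need not be a stationary point; the proof includes an example.

## V. Communication Cost on Examples

In this section Assumption 1 holds, $t\ge2$, and $\mu=pt\le1/2$. Define the cost $\mathcal C=\mu T$. It counts the coordinates a node receives in $T$ rounds, in units of one full model. With $1=\beta_1>\beta_2\ge\dots\ge\beta_m$ the eigenvalues of $B$, put

$$\tau_B=\frac1{1-\beta_2},\qquad K_B=\sum_{a\ge2}\frac1{1-\beta_a}.$$

### A. Homogeneous Networks

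**Theorem 4.** On every regular graph,

$$\tau_B+\frac m{1+m\mu}\ \lesssim\ \mathcal C\ \lesssim\ \tau_B+\frac{K_B}{1+m\mu}.$$

On vertex-transitive graphs, $\Psi=K/(1+\theta)$ and the upper bound has the correct order. On complete graphs with $m\mu\to\infty$ and $\mu\to0$, we have $T\sim4/(p^2t(t-1))$.

The standard values of $\tau_B$ and $K_B$ [7] give Table II. The last row needs no symmetry, because $K_B\le m\tau_B$.

**Table II. Order of the cost.** Constants may depend on the fixed dimension or spectral gap.

| Graph | $\mathcal C$ | Range where $\mathcal C\asymp\tau_B$ |
|---|---|---|
| ring | $m^2$ | all $\mu$ |
| two-dimensional torus | $m+\frac{m\log m}{1+m\mu}$ | $\mu\gtrsim(\log m)/m$ |
| torus of dimension $D\ge3$ | $m^{2/D}+\frac m{1+m\mu}$ | $\mu\gtrsim m^{-2/D}$ |
| hypercube | $\log m+\frac m{1+m\mu}$ | $\mu\gtrsim1/\log m$ |
| expander | $\frac m{1+m\mu}$ | $\mu\gtrsim1$ |

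Among these networks, the best connected ones tolerate the least sparsification.

### B. An Inhomogeneous Network

One might hope to replace (1) by one of the two bounds in (2). Neither suffices.

**Theorem 5.** For every sufficiently large even $d$, there are arbitrarily large $d$-regular graphs on which

$$\mathcal C\asymp d^2+\min\Big\{\frac d\mu,\ d^{5/2}+\frac{\sqrt d}\mu\Big\}\qquad\text{for }\frac1m\le\mu\le\frac12 .$$

At $\mu\asymp d^{-7/4}$, they satisfy

$$\mu\Big(\tau+\frac{t_{\rm meet}}{1+\theta}\Big)\asymp d^{9/4},\qquad\mathcal C\asymp d^{5/2},\qquad\mu\Big(\tau+\frac K{1+\theta}\Big)\asymp d^{11/4}.$$

On these graphs the cost rises, levels off, and rises again as messages shrink.

## VI. Conclusion

On regular graphs, the consensus time of PME is determined by the relaxation time and one quadratic minimization. This identifies when shorter messages begin to increase the total traffic, and how fast the penalty in PaME may grow.

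Two cases are not settled here. When degrees or participation rates are very unequal, the bounds of Theorem 2 need not match. When a sender uses the same coordinates for all receivers, the rows of $A$ are dependent and our expansion does not apply.

---

# Supplemental Material

## A. Some Facts

**Second moments.** Extend each quadratic form $f$ linearly to symmetric matrices by $f(xx^\top)=f(x)$. Since the rows of $A$ are independent,

$$\mathcal TX:=\mathbb E[AXA^\top]=PXP^\top+\sum_i\Gamma_i(X)e_ie_i^\top .$$

Hence every quadratic form satisfies

$$\mathbb Ef(Ax)=f(Px)+\sum_i\Gamma_i(x)f(e_i). \tag{4}$$

Let $F_k(x)=V(\mathcal T^k(xx^\top))$, which equals $\mathbb EV(x^k)$ when $x^0=x$. Iterating (4) gives

$$F_k(x)=V(P^kx)+\sum_{l<k}\sum_i\Gamma_i(P^lx)F_{k-l-1}(e_i). \tag{5}$$

The function $\sqrt{F_k}$ is a seminorm that vanishes at $\mathbf 1$. Centering $x$ and applying Cauchy–Schwarz yields

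$$F_k(x)\le V(x)\sum_jF_k(e_j)/\pi_j. \tag{6}$$

In particular, the maximum defining $\rho$ is attained at some $e_j$.

Stationarity gives $\sum_i\pi_iQ_i(x)=V(x)-V(Px)$, and we also have $V(Px)\le\omega^2V(x)$. Therefore

$$\sum_{l\ge k}\sum_i\pi_iQ_i(P^lx)=V(P^kx),\qquad\sum_{l\ge0}V(P^lx)\le\tau V(x). \tag{7}$$

Define

$$c_j(i,l)=\frac{\pi_iQ_i(P^le_j)}{\pi_j},\qquad r_j(i,l)=\frac{\Gamma_i(P^le_j)}{Q_i(P^le_j)},$$

with $r_j(i,l)=1$ if the denominator vanishes. Since $V(e_j)=\pi_j(1-\pi_j)$,

$$\sum_{i,l}c_j=1-\pi_j,\qquad\sum_{i,l}c_j(1-r_j)=\delta_j. \tag{8}$$

**The reference model.** For $\theta\ge0$, let

$$\mathcal T_\theta X=PXP^\top+\sum_i\frac{Q_i(X)}{1+\theta\pi_i}e_ie_i^\top.$$

Define $F_k^\theta,\rho_\theta,T_\theta$ from $\mathcal T_\theta$ as $F_k,\rho,T$ were defined from $\mathcal T$. Equations (5) and (6) hold for this model, with $Q_i/(1+\theta\pi_i)$ in place of $\Gamma_i$.

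**Green matrices.** Let $\varphi_a$ be eigenvectors of $P$, orthonormal in $L^2(\pi)$, and write $\circ$ for the entrywise product. Put $R_{ij}=\sum_{k\ge0}((P^k)_{ij}/\pi_j-1)^2$. Then $M=2H+R$, and

$$H=\sum_{a\ge2}\frac{\varphi_a\varphi_a^\top}{1-\omega_a},\qquad R=\sum_{a,b\ge2}\frac{(\varphi_a\circ\varphi_b)(\varphi_a\circ\varphi_b)^\top}{1-\omega_a\omega_b}.$$

Thus $M\succeq H\succeq0$, which gives both monotonicity claims in Section III-B. The minimum in (1) is attained, and a feasible $\xi$ is a minimizer exactly when $(\theta H+M)\xi$ is a constant vector. Since $H\pi=0$ and $\pi^\top M\pi=K$, the upper bound in (2) follows.

For vectors $u,u'$ and symmetric matrices $X,Y$, let

$$\mathcal E_1(u,u')=\langle u,u'-Pu'\rangle_\pi,\qquad\mathcal E_2(X,Y)=\langle X,Y-PYP^\top\rangle_{\pi\otimes\pi}.$$

A repeated argument is written once. Both forms are symmetric, and

$$\operatorname{Var}_\pi u\le\tau\mathcal E_1(u),\qquad\operatorname{Var}_{\pi\otimes\pi}X\le\tau\mathcal E_2(X).$$

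For $\mathbf 1^\top\xi=1$, set

$$(X_\xi)_{ii'}=\sum_j\xi_j\sum_{k\ge0}\Big(\frac{(P^k)_{ij}(P^k)_{i'j}}{\pi_j^2}-1\Big).$$

Then $\operatorname{diag}X_\xi=M\xi$ and $\pi^\top X_\xi\pi=0$. Telescoping gives

$$(I-P)H\xi=(\xi_j/\pi_j)_j-\mathbf 1,\qquad X_\xi-PX_\xi P^\top=\operatorname{Diag}(\xi_j/\pi_j^2)-\mathbf 1\mathbf 1^\top. \tag{9}$$

Consequently,

$$\mathcal E_1(H\xi,u)=(\xi-\pi)^\top u,\qquad\mathcal E_2(X_\xi,X)=\xi^\top\operatorname{diag}X-\pi^\top X\pi. \tag{10}$$

In particular, $\mathcal E_1(H\xi)=\xi^\top H\xi$ and $\mathcal E_2(X_\xi)=\xi^\top M\xi$.

Finally, let $Z_k$ be a pair of independent stationary $P$-walks, and let $\xi$ be the law of their first meeting point. By (9), $X_{e_j}(Z_k)-k$ is a mean-zero martingale up to the meeting time. Optional stopping gives $(M\xi)_j=t_{\rm meet}$ for every $j$. Hence $\Psi(0)=t_{\rm meet}$, and monotonicity gives the lower bound in (2).

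## B. Key Lemmas

**Lemma 1.** Let $U_i(x)=\sum_jB_{ij}x_j^2-(Bx)_i^2$. Then

$$D_i=\eta_iq_iU_i,\qquad 0\le D_i\le\eta_iQ_i.$$

If $t_i\ge2$, then $q_i/8\le\eta_i\le\min\{1,2q_i\}$.

*Proof.* We have $D_i(x)=\mathbb E[\sum_jA_{ij}x_j^2-(Ax)_i^2]$. The expression in brackets vanishes when $\lambda_i\le1$. Otherwise it equals $(2\lambda_i^2)^{-1}\sum_{j,j'\in S_i}(x_j-x_{j'})^2$.

Given $\lambda_i$, two distinct neighbors both lie in $S_i$ with probability $\lambda_i(\lambda_i-1)/(d_i(d_i-1))$. The conditional mean is therefore $\frac{d_i}{d_i-1}(1-1/\lambda_i)U_i(x)$, which proves the identity. The law of total variance gives $Q_i\ge q_iU_i$.

Now let $t_i\ge2$ and drop the index. Since $\lambda\le d$, we have $\eta\le1$. With $y=\mathbb P(\lambda\ge2\mid\lambda\ge1)$, we have $y/2\le\eta\le2y$. Moreover,

$$1-q\le1-y=\frac{t(1-p)^{t-1}}{\sum_{l=0}^{t-1}(1-p)^l}\le(1-p)^{(t-1)/2}\le(1-q)^{1/4}\le1-\frac q4,$$

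where the second inequality uses the AM–GM inequality. Thus $q/4\le y\le q$. ∎

The next lemma shows that $\delta_j$ is almost constant on a regular graph when $q$ is small, without any symmetry assumption.

**Lemma 2.** Under Assumption 1, $\theta\le\theta_-\le\theta_+\le\theta/(1-q)$. On any graph with all $t_i\ge2$,

$$\frac{\eta_{\min}q_j}{32q_{\max}}\le\delta_j\le\eta_{\max}.$$

*Proof.* On a regular graph, $\sum_iU_i(x)=x^\top(I-B^2)x$. Let $\phi_a$ be Euclidean orthonormal eigenvectors of $B$, with eigenvalues $\beta_a$. Summing a geometric series gives

$$\delta_j=\eta\sum_{a\ge2}\phi_a(j)^2\frac{1+\beta_a}{2-q(1-\beta_a)}.$$

Each denominator lies in $[2(1-q),2]$. Since $B_{jj}=0$, we have $\sum_{a\ge2}\phi_a(j)^2(1+\beta_a)=1-2/m$. This proves the first claim.

On a general graph, the upper bound follows from (8) and Lemma 1. For $0\le l\le1/(4q_{\max})$, every diagonal entry of $P^l$ is at least $3/4$. So $y=P^le_j$ has $y_j\ge3/4$, and its other entries are at most $1/4$. For $i\in\mathcal N_j$, this gives

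$$U_i(y)\ge\frac{d_i-1}{4d_i^2}\ge\frac1{8d_i}.$$

Because $\pi_iq_i/\pi_j=d_iq_j/d_j$, each such $l$ contributes at least $\eta_{\min}q_j/8$ to $\delta_j$. There are at least $1/(4q_{\max})$ such values of $l$. ∎

**Lemma 3.** On every graph, $T\le\tau+\tau/\min_j(\pi_j+\delta_j)$.

*Proof.* Let $b=\tau/\min_j(\pi_j+\delta_j)$ and

$$\Phi(x)=\sum_{l\ge0}\Big[V(P^lx)+b\sum_i\pi_i\Gamma_i(P^lx)\Big].$$

By (7), $V\le\Phi\le(\tau+b)V$. By (7) and (8),

$$\Phi(e_j)\le\pi_j\big[\tau+b(1-\pi_j-\delta_j)\big]\le b\pi_j.$$

Hence (4) gives

$$\mathbb E\Phi(Ax)\le\Phi(Px)+b\sum_i\pi_i\Gamma_i(x)=\Phi(x)-V(x)\le\Big(1-\frac1{\tau+b}\Big)\Phi(x).\qquad∎$$

This proof also applies to $(I+A)/2$, whose forms satisfy $\Gamma_i'=\Gamma_i/4$ and $Q_i'\ge Q_i/2$. Then $\pi_j+\delta_j'\ge1/2$ and $\tau'\le2\tau$, which proves Remark 2.

We now compare PME with the reference model. For $k\ge0$, put

$$f_k(j)=\frac{F_k(e_j)}{\pi_j},\qquad g_k^\theta(j)=\frac{F_k^\theta(e_j)}{\pi_j(1+\theta\pi_j)},$$

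and set both equal to $1$ for $k<0$.

**Lemma 4.** Let $N\ge2$ be a real number with $N(N-1)\eta_{\max}\le1$, and put $\alpha=1-1/N$. If $0\le\theta'\le\theta_-$ and $\theta''\ge\theta_+$, then

$$f_k\le2\big(g_k^{\theta'}\big)^\alpha,\qquad g_k^{\theta''}\le f_k^\alpha\qquad\text{for all }k.$$

Consequently, $\alpha T_{\theta''}\le T\le T_{\theta'}/\alpha$.

*Proof.* By (5) and (7), for $k\ge0$,

$$
f_k(j)=\sum_{i,l}c_j\,r_j^{\mathbb I(l<k)}f_{k-l-1}(i),\qquad 
(1+\theta\pi_j)g_k^\theta(j)=\sum_{i,l}c_j\,g^\theta_{k-l-1}(i). \tag{11}
$$

Lemma 1 gives $1/2\le1-\eta_{\max}\le r_j\le1$. For $0\le u\le\eta_{\max}$, Taylor's formula and Bernoulli's inequality give

$$(1-u)^N\le1-Nu+\tfrac12N(N-1)u^2\le1-(N-1)u,$$

$$(1-u)^{N-1}(1+Nu)\ge1+u-N(N-1)u^2\ge1.$$

Take $u=1-r_j$ and sum using (8). We obtain

$$\sum_{i,l}c_jr_j^N\le1-(N-1)\delta_j\le(1+\theta'\pi_j)^{-(N-1)}, \tag{12}$$

$$\sum_{i,l}c_jr_j^{-(N-1)}\le1+N\delta_j\le(1+\theta''\pi_j)^N. \tag{13}$$

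Both claimed inequalities hold for $k<0$, and we proceed by induction. For the first, apply the induction hypothesis to the terms of (11) with $l<k$, and use $1\le2r_j$ for the others. Hölder's inequality and (12) give

$$
\begin{aligned}
f_k(j)&\le2\sum_{i,l}c_jr_j\,g^{\theta'}_{k-l-1}(i)^\alpha\\
&\le2\Big(\sum_{i,l}c_jr_j^N\Big)^{1/N}\Big((1+\theta'\pi_j)g_k^{\theta'}(j)\Big)^\alpha\le2g_k^{\theta'}(j)^\alpha .
\end{aligned}
$$

For the second, Hölder's inequality, $r_j\le1$ and (13) give

$$
\begin{aligned}
(1+\theta''\pi_j)g_k^{\theta''}(j)&\le\sum_{i,l}c_jr_j^{-\alpha}\big(r_jf_{k-l-1}(i)\big)^\alpha\\
&\le\Big(\sum_{i,l}c_jr_j^{-(N-1)}\Big)^{1/N}f_k(j)^\alpha\le(1+\theta''\pi_j)f_k(j)^\alpha .
\end{aligned}
$$

Taking $k$th roots yields $\rho\le\rho_{\theta'}^\alpha$ and $\rho_{\theta''}\le\rho^\alpha$. The last claim follows from $1-y^\alpha\ge\alpha(1-y)$ on $[0,1]$. ∎

**Lemma 5.** For every $\theta\ge0$,

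$$\Psi(\theta)\le\max\{\tau,T_\theta\}\le\tau+\Psi(\theta),\qquad F_k^\theta(e_j)\le\tfrac12\sqrt{1+\theta}\;e^{-k/(\tau+\Psi(\theta))}.$$

*Proof.* *Step 1: the rate is a spectral radius.* The space $\mathcal U=\{y\mathbf 1^\top+\mathbf 1y^\top:y\in\mathbb R^m\}$ is invariant under $\mathcal T_\theta$, which acts on it by $y\mapsto Py$. The form $V$ vanishes on $\mathcal U$.

With $C=I-\mathbf 1\pi^\top$, the space $\mathcal U$ is the kernel of $X\mapsto CXC^\top$ on symmetric matrices. For $X\succeq0$, the number $V(X)$ is the $\pi$-weighted trace of $CXC^\top\succeq0$. It is therefore comparable to the norm of $X$ modulo $\mathcal U$, with constants independent of $X$.

The operator $\mathcal T_\theta$ preserves positive semidefiniteness, and the matrices $xx^\top$ span the symmetric matrices. Thus $\rho_\theta$ is the spectral radius of $\mathcal T_\theta$ modulo $\mathcal U$, and it is continuous in $\theta$. Also $\Psi(0)/(1+\theta)\le\Psi(\theta)\le\Psi(0)$. By continuity, it suffices to treat $\theta>0$.

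*Step 2: self-adjointness.* Equip the symmetric matrices with the inner product

$$(X,Y)=\langle\operatorname{diag}X,\operatorname{diag}Y\rangle_\pi+\theta\langle X,Y\rangle_{\pi\otimes\pi}.$$

Write $u=\operatorname{diag}X$, so that $Q_i(X)=(Pu)_i-(PXP^\top)_{ii}$. The entry $(i,i)$ has weight $\pi_i(1+\theta\pi_i)$. Hence

$$(\mathcal T_\theta X,Y)=\langle Pu,\operatorname{diag}Y\rangle_\pi+\theta\langle PXP^\top,Y\rangle_{\pi\otimes\pi}.$$

It follows that $\mathcal T_\theta$ is self-adjoint, that its eigenvalues are at least $-\omega$, and that

$$\mathcal E(X):=(X-\mathcal T_\theta X,X)=\mathcal E_1(u)+\theta\mathcal E_2(X).$$

Let $\mathcal Z$ be the orthogonal complement of the fixed vector $\mathbf 1\mathbf 1^\top$. Let $\Lambda$ be the norm of $\mathcal T_\theta$ on $\mathcal Z$, and let $\Lambda_+$ be its largest eigenvalue there. By Step 1 and the lower bound on the eigenvalues,

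$$\Lambda=\max\{\omega,\rho_\theta\}=\max\{\omega,\Lambda_+\}. \tag{14}$$

For $X\in\mathcal Z$, we have $\pi^\top u+\theta\pi^\top X\pi=0$ and $V(X)=\pi^\top u-\pi^\top X\pi$. Therefore

$$(X,X)=\operatorname{Var}_\pi u+\theta\operatorname{Var}_{\pi\otimes\pi}X+\frac\theta{1+\theta}V(X)^2. \tag{15}$$

The first two terms have a sum between $0$ and $\tau\mathcal E(X)$.

*Step 3: the last term of (15).* If $\mathbf 1^\top\xi=1$, then (10) gives

$$V(X)=\mathcal E_2(X_\xi,X)-\mathcal E_1(H\xi,u).$$

By Cauchy–Schwarz, $V(X)^2\le(\xi^\top H\xi+\theta^{-1}\xi^\top M\xi)\,\mathcal E(X)$. Minimizing over $\xi$ yields

$$\frac\theta{1+\theta}V(X)^2\le\Psi(\theta)\,\mathcal E(X). \tag{16}$$

For a minimizer $\xi$, the diagonal $M\xi$ of $X_\xi$ equals $-\theta H\xi$ plus a constant vector. Thus

$$V(X_\xi)=(1+\theta)\Psi(\theta),\qquad\mathcal E(X_\xi)=\theta(1+\theta)\Psi(\theta).$$

So equality holds in (16) at $X_\xi$, which is nonconstant by (9). Projecting onto $\mathcal Z$ changes neither $V$ nor $\mathcal E$. Together with (15), this shows that

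$$\Psi(\theta)\le\max_{0\ne X\in\mathcal Z}\frac{(X,X)}{\mathcal E(X)}=\frac1{1-\Lambda_+}\le\tau+\Psi(\theta).$$

The first claim now follows from (14).

*Step 4: finite times.* Let $x=e_j$ and $X_{ii'}=-(x_i-x_{i'})^2/2$. Then $X-xx^\top\in\mathcal U$. Since $X$ has zero diagonal, $(X,X)\le\theta/4$. Project $X$ onto $\mathcal Z$, apply $\mathcal T_\theta^k$, and use (15). This gives

$$F_k^\theta(e_j)^2\le\frac{1+\theta}\theta\,\Lambda^{2k}\,\frac\theta4.$$

Finally, $\Lambda\le1-1/(\tau+\Psi(\theta))$. ∎

## C. Proof of Theorem 1

Since $\eta\le1$, we have $m\eta/2\le1+\theta\le m/2$. Hence (2) gives

$$\eta\Psi\le2\tau. \tag{17}$$

We prove (3) in three cases.

*Case 1: $t=1$.* Here $\mathcal T=\mathcal T_0$, and Lemma 5 gives $|T-\Psi|\le\tau$.

*Case 2: $\eta>1/2$.* By (17), $\Psi\le4\tau$. By Lemma 2, $\pi_j+\delta_j\ge(1+\theta)/m>1/4$. Lemma 3 then gives $T\le5\tau$.

*Case 3: $t\ge2$ and $\eta\le1/2$.* Choose $N\ge2$ with $N(N-1)\eta=1$. Then $1/N\le\sqrt\eta$, so

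$$\alpha\ge1-\sqrt\eta,\qquad 1/\alpha\le\min\{2,1+2\sqrt\eta\}.$$

By Lemma 2, we may apply Lemma 4 with $\theta'=\theta$ and $\theta''=\theta/(1-q)$. Lemma 5 and (17) give

$$T\le\frac{\Psi+\tau}\alpha\le\Psi+2\sqrt{2\tau\Psi}+2\tau=\big(\sqrt\Psi+\sqrt{2\tau}\big)^2.$$

For the lower bound, monotonicity, $q\le8\eta$ and (17) give

$$\Psi(\theta'')\ge(1-q)\Psi\ge\Psi-16\tau.$$

Therefore

$$T\ge\alpha\big(\Psi(\theta'')-\tau\big)\ge\Psi-\sqrt{2\tau\Psi}-17\tau.$$

Put $y=\sqrt{\Psi/\tau}$. If $y\ge5$, then $y^2-\sqrt2y-17\ge(y-5)^2$, so $\sqrt T\ge\sqrt\Psi-5\sqrt\tau$. If $y<5$, this bound is trivial.

This proves (3). Its two stated consequences follow from (3) and $T\ge\tau/2$.

*Statement 1).* Apply Lemma 4 with $N=2$ and $\theta'=\theta$, followed by Lemma 5. Since $1+\theta\le m/2$,

$$f_k(j)\le2^{1/4}m^{3/4}e^{-k/(2(\tau+\Psi))}\le m\,e^{-k/(2(\tau+\Psi))}.$$

Now use (6).

*Statement 2).* The smallest entry of $x^k$ is nondecreasing, the largest is nonincreasing, and $\mathbb EV(x^k)\to0$. Hence the entries have a common limit $x^\infty$, which is linear in $x^0$. Its mean is $\pi^\top x^0$, because $\pi^\top x^k$ is a bounded martingale.

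The quadratic form $G(x^0)=\mathbb E(x^\infty)^2$ satisfies $G(x)=\mathbb EG(Ax)$ and $G(P^lx)\to(\pi^\top x)^2$. Put $v_i=G(e_i)/\pi_i$. Iterating (4) gives

$$\operatorname{Var}(x^\infty)=\sum_{i,l}\pi_i\Gamma_i(P^lx^0)\,v_i. \tag{18}$$

Taking $x^0=e_j$ gives $v_j=\pi_j+\sum_{i,l}c_jr_jv_i$. By (8), the weights $c_jr_j$ sum to $1-\pi_j-\delta_j$. Evaluating this equation at a largest and at a smallest $v_j$ yields

$$\frac{1-q}{1+\theta}\le\frac1{1+\theta_+}\le v_j\le\frac1{1+\theta_-}\le\frac1{1+\theta}\qquad\text{for all }j.$$

By Lemma 1 and (7), the weights in (18) have a sum between $(1-\eta)V(x^0)$ and $V(x^0)$. The claim follows. ∎

## D. Proof of Theorem 2

For 1), Lemma 4 with $N=2$ gives $T_{\theta_+}/2\le T\le2T_{\theta_-}$. Combine this with $T\ge\tau/2$ and Lemma 5.

For 2), all constants may depend on $\kappa$. The function $t\mapsto1-(1-p)^t$ is concave and vanishes at $0$, so $q_{\max}/q_{\min}\le\kappa$. Thus $\pi_j\asymp1/m$. Lemmas 1 and 2 give $\delta_j\asymp q_{\max}$, and hence $\theta_\pm\asymp mq_{\max}$.

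The two monotonicity properties now give $\Psi(\theta_\pm)\asymp\Psi(mq_{\max})$. If $\eta_{\max}\le1/2$, the claim follows from 1) and $T\ge\tau/2$. Otherwise $q_{\max}>1/4$. Then $T\asymp\tau$ by Lemma 3, and $\Psi(mq_{\max})\le4\tau$ by (2). ∎

## E. Proof of Theorem 3

Constants in this proof may depend on the instance. A fixed coordinate evolves as $x^{k+1}=A_kx^k-h^k$, where $A_k=I$ between communication rounds and $\|h^k\|_\infty\le C\gamma^{-k}$. Thus

$$x^k=-\sum_{l<k}\Pi_{k,l}h^l,\qquad\Pi_{k,l}=A_{k-1}\cdots A_{l+1},$$

and $\Pi_{k,l}$ is independent of $h^l$.

By Lemma 3, $\rho<1$. As $k\to\infty$, the vector $\Pi_{k,l}h^l$ therefore tends to some $y_l\mathbf 1$. For every $k>l$, the number $y_l$ lies between the smallest and largest entries of $\Pi_{k,l}h^l$. Hence $|y_l|\le C\gamma^{-l}$. Moreover, for each $\varrho>\rho^{1/k_0}$, (6) gives

$$\mathbb E\|\Pi_{k,l}h^l-y_l\mathbf 1\|^2\le C_\varrho\,\varrho^{k-l}\gamma^{-2l}.$$

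With $x^\infty=-\sum_ly_l$, Minkowski's inequality yields

$$\big(\mathbb E\|x^k-x^\infty\mathbf 1\|^2\big)^{1/2}\le C'_\varrho\Big(\sum_{l<k}\varrho^{(k-l)/2}\gamma^{-l}+\gamma^{-k}\Big).$$

Summing over coordinates and letting $\varrho\downarrow\rho^{1/k_0}$ proves the upper bound.

For equality, give each node the two samples $b=\pm1$, with loss $\frac{t_i}2\|w-b\mathbf 1\|^2$. Each node draws one sample independently and uniformly per iteration. Then

$$x^{k+1}=(1-\sigma_k^{-1})A_kx^k+\sigma_k^{-1}b^k,$$

where $b^k$ is a vector of independent signs. The iterates stay in $[-1,1]$, so the gradients are bounded. Let $c=\prod_{k\ge0}(1-\sigma_k^{-1})>0$. Orthogonality of the signs gives

$$\mathbb E\|x^k-x^\infty\mathbf 1\|^2\ge\mathbb EV(x^k)\ge c^2\sum_{l<k}\sigma_l^{-2}\sum_j\mathbb EV(\Pi_{k,l}e_j).$$

The term $l=k-1$ has exponential rate $\gamma^{-2}$. By (6), the term $l=0$ has rate $\rho^{1/k_0}$. This proves equality.

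If instead all samples equal $1$, then $x^\infty=1-c$, whereas the only stationary point is $1$. ∎

## F. Proof of Theorem 4

For $\mu\le1/2$, we have $q\asymp\mu$, $q\le1/2$ and $\omega_a=1-q(1-\beta_a)\ge0$. With Lemma 1, this gives

$$\tau=\frac{\tau_B}q,\qquad\frac{K_B}{2q}\le K\le\frac{K_B}{2q(1-q)},\qquad\theta\asymp m\mu. \tag{19}$$

The upper bound follows from Theorem 1 and (2).

The right side of the second equation in (9) has squared norm $m^2\|\xi\|^2-1$ in $L^2(\pi\otimes\pi)$. The eigenvalues of $I-P\otimes P$ are at most $4q$. Hence

$$\xi^\top M\xi\ge\frac{m^2\|\xi\|^2-1}{4q}\ge\frac{m-1}{4q}. \tag{20}$$

Together with Theorem 1, this proves the lower bound.

On a vertex-transitive graph, the objective in (1) is convex and invariant under automorphisms. Averaging a minimizer over the automorphism group shows that $\pi$ is a minimizer. Thus $\Psi=K/(1+\theta)$.

On complete graphs in the stated limit,

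$$K_B\sim m,\qquad q\sim pt,\qquad\eta\sim(t-1)p/4,\qquad\theta\to\infty.$$

So $\Psi\sim1/(q\eta)$, while $\tau\sim1/q=o(\Psi)$. The result follows from (3). ∎

## G. Proof of Theorem 5

**Construction.** We use Friedman's theorem [14]. For fixed even $d\ge4$ and $\varepsilon>0$, a random $d$-regular graph has second adjacency eigenvalue at most $2\sqrt{d-1}+\varepsilon$ with probability tending to one as its order grows.

Fix a large even $d$, and then a sufficiently large $L\ge d^2$. Take a 4-regular graph $G_0$ on $L$ vertices whose spectral gap is at least an absolute constant. Choose an independent set $J$ in $G_0$ of size $\lfloor L/\sqrt d\rfloor$.

- Replace each vertex outside $J$ by a *cell*: a clique on $d+1$ nodes with two disjoint edges removed. The four endpoints of these edges are its ports.
- Replace the whole set $J$ by one *core* $S$. Start with a $d$-regular graph on $(d+1)|J|$ nodes whose second adjacency eigenvalue is at most $d/2$. Remove a matching of $2|J|$ edges, and assign four of its endpoints as ports to each vertex of $J$.
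- For each edge of $G_0$, link a port at one end to a port at the other, using every port once.

The resulting graph is simple, connected and $d$-regular. It has $m=(d+1)L$ nodes, and $|S|\asymp m/\sqrt d$.

**Spectral estimates.** Let

$$\mathcal D(x)=x^\top(I-B)x=\frac1d\sum_{\text{edges }\{i,j\}}(x_i-x_j)^2.$$

Obtain $\hat x$ from $x$ by averaging over each cell and over the core. Removing a matching changes a Laplacian by at most $2$ in operator norm. Each piece therefore retains a Laplacian gap of order $d$, and

$$\|x-\hat x\|^2\lesssim\mathcal D(x). \tag{21}$$

Since each port is used once,

$$\sum_{\text{links }\{i,j\}}(\hat x_i-\hat x_j)^2\le3d\,\mathcal D(x)+3\|x-\hat x\|^2\lesssim d\,\mathcal D(x).$$

If $x\perp\mathbf 1$, then $\hat x$ defines a mean-zero function on $G_0$. The spectral gap of $G_0$ gives $\|\hat x\|^2\lesssim d^2\mathcal D(x)$. With (21), this shows $\tau_B\lesssim d^2$. The indicator of one cell has $\mathcal D=4/d$, so in fact $\tau_B\asymp d^2$.

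By (21) and the min–max principle, all but at most $L$ eigenvalues of $I-B$ exceed an absolute constant. Hence

$$K_B\lesssim m+Ld^2\lesssim md. \tag{22}$$

For $j\in S$ and $x\perp\mathbf 1$, we have $x_j^2\le2\|x-\hat x\|^2+2\|x\|^2/|S|\lesssim\mathcal D(x)$. Thus the pseudoinverse satisfies $((I-B)^+)_{jj}\lesssim1$, and

$$\sum_iR_{ij}=m^2\sum_{a\ge2}\frac{\phi_a(j)^2}{1-\omega_a^2}\lesssim\frac{m^2}q\qquad(j\in S). \tag{23}$$

**Upper bounds.** The choice $\xi=\pi$ has $\xi^\top H\xi=0$, and $q\,\xi^\top M\xi\lesssim md$ by (19) and (22).

Now let $\xi$ be uniform on $S$. Then $\xi^\top H\xi\le\tau m/|S|$. Since $R$ is symmetric with nonnegative entries, $\xi^\top R\xi\le\sum_j\xi_j^2\sum_iR_{ij}$. Using (23), $M=2H+R$ and $m\ge d^3$, we obtain

$$q\,\xi^\top H\xi\lesssim d^{5/2},\qquad q\,\xi^\top M\xi\lesssim m\sqrt d.$$

**Lower bounds.** Let $\mathbf 1^\top\xi=1$, and suppose first that $\sum_{j\in S}\xi_j\ge1/2$. The indicator $u$ of $S$ has

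$$\pi^\top u\le d^{-1/2},\qquad\mathcal E_1(u)=\frac{4q|J|}{dm}\asymp qd^{-5/2}.$$

By (10) and Cauchy–Schwarz, $q\,\xi^\top H\xi\gtrsim d^{5/2}$. Also $\|\xi\|^2\ge1/(4|S|)$, so (20) gives $q\,\xi^\top M\xi\gtrsim m\sqrt d$.

Otherwise, $\sum_{j\notin S}\xi_j>1/2$. Let $X_{ii'}=1$ when $i$ and $i'$ lie in the same cell, and $X_{ii'}=0$ otherwise. Then $\xi^\top\operatorname{diag}X>1/2$ and $\pi^\top X\pi\le1/L$.

The energy $\mathcal E_2(X)$ is the probability that two independent stationary walks share a cell at time $0$ but not at time $1$. For this to happen, one of them must cross a link. Hence

$$\mathcal E_2(X)\le\frac1L\cdot\frac{8q}{d(d+1)}=\frac{8q}{dm}.$$

By (10) and Cauchy–Schwarz, $q\,\xi^\top M\xi\gtrsim md$.

**Conclusion.** These bounds give $q\,t_{\rm meet}\asymp m\sqrt d$ and, taking $\xi=\pi$, $qK\asymp md$. For $\mu\ge1/m$, we have $\theta\asymp1+\theta\asymp m\mu$. The same bounds then give

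$$q\Psi\asymp\min\Big\{\frac d\mu,\ d^{5/2}+\frac{\sqrt d}\mu\Big\}.$$

Theorem 1 and $q\tau\asymp d^2$ yield the formula for $\mathcal C$. Substituting $\mu\asymp d^{-7/4}$ gives the three stated orders. ∎
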